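\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\PE}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\J}{\mathsf J}
\newcommand{\T}{\mathsf T}
\newcommand{\rmd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\step}[1]{\medskip\noindent\texttt{#1}\ }

\title{On the worst-case estimation rates for PDE inverse problems\\
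with one unknown coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a differential equation of order $\tau$ in $m$ variables that is linear in an unknown parameter, and whose $\beta$-H\"older solution is observed with noise at $n$ random points. Sun, Mukherjee and Atchad\'e bound the mean square error of Bayesian physics-informed neural networks by $n^{-2\beta/(2\beta+m)}$ for the solution and by $n^{-2(\beta-\tau)/(2\beta+m)}$ for the parameter, up to logarithms, and conjecture that faster rates hold. We determine, up to logarithms, the worst-case rates over local equations with a Lipschitz nonlinearity and a nondegenerate Gram matrix. When $m,\tau\ge2$, no estimator improves on either exponent in general. We construct a single equation that shows this, with a scalar parameter ranging over $[0,1]$, known boundary values, and a unique $\beta$-H\"older solution for each parameter value. When $m=1$ or $\tau=1$, the parameter can always be estimated at the faster rate $n^{-2(\beta-\tau+1)/(2\beta+m)}$, and this exponent is sharp in the worst case. We also construct a linear initial value problem with $C^\infty$ coefficients, degenerate at the final time, in which every estimator of the solution is held to the nonparametric exponent at almost every parameter value. This answers a question of the same authors in the negative.
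\end{abstract}

\noindent\textbf{Key words.} inverse problems, physics-informed neural networks, minimax lower bounds, moment matching, stability estimates

\section{Introduction}

We ask how accurately the coefficients and the solution of a differential equation can be recovered from noisy point values of the solution. Let $\Omega\subset\R^m$ be a bounded convex open set, and let $\nu$ be the uniform distribution on $\Omega$. Fix an integer $\tau\ge1$ and a real number $\beta>\tau$. The equations of interest are
\begin{equation}\label{pde}
\cH_0u+\theta^\T\cH_1u=f\ \text{ in }\Omega,\qquad \mathcal Bu=0 .
\end{equation}
The operators $\cH_0,\cH_1$, the source $f$ and the initial or boundary operator $\mathcal B$ are known, and $\theta\in\R^d$ is not. Solutions are classical: they have $\tau$ continuous derivatives and satisfy the equation at every point of $\Omega$. We use the following sampling model.

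\begin{assumption}\label{H1}
We observe $(\mathbf s_i,Y_i)$, $1\le i\le n$. The $\mathbf s_i$ are i.i.d.\ with law $\nu$, and the errors $Y_i-u_\star(\mathbf s_i)$ are i.i.d.\ $\mathbf N(0,\sigma^2)$ and independent of the $\mathbf s_i$. Here $\sigma>0$ and $(\theta_\star,u_\star)$ satisfies \eqref{pde}.
\end{assumption}

Write $\J u(x)\eqdef(D^{\mathbf k}u(x))_{|\mathbf k|\le\tau}\in\R^{d_\tau}$ for the jet of $u$ at $x$, where $d_\tau\eqdef\binom{m+\tau}{m}$. We take the operators to be local and Lipschitz.

\begin{assumption}\label{H2}
$(\cH_0u,\cH_1u)(x)=H(x,\J u(x))$, where $H:\bar\Omega\times\R^{d_\tau}\to\R^{1+d}$ is continuous, and is Lipschitz in its second argument uniformly in the first.
\end{assumption}

A solution $u$ determines $\theta$ whenever the Gram matrix $\Sigma(u)\eqdef\int(\cH_1u)(\cH_1u)^\T\rmd\nu$ is invertible. Our main examples have the following form.

\begin{example}[A source of unknown intensity]
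Given a continuous function $\rho\not\equiv0$ on $\bar\Omega$, consider
\begin{equation}\label{source}
F(x,\J u(x))=\theta\rho(x)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
\end{equation}
Here $d=1$, $\cH_1u=-\rho$ and $f=0$. The Gram matrix is the positive number $\int\rho^2\rmd\nu$, whatever $u$ is.
\end{example}

Sun, Mukherjee and Atchad\'e \cite{SMA} analyze a Bayesian physics-informed neural network (PINN) for \eqref{pde}. They require a Lipschitz bound on the operators (which H\ref{H2} implies), a unique solution $u_\star$ of H\"older smoothness $\beta$, and a nondegenerate Gram matrix. Under further conditions involving the network class and the prior, they obtain, up to logarithms, the mean square errors
\begin{equation}\label{rates}
n^{-2\beta/(2\beta+m)}\ \text{ for }u_\star,\qquad n^{-2(\beta-\tau)/(2\beta+m)}\ \text{ for }\theta_\star .
\end{equation}
The first rate is available without any equation \cite{stone}. The second is the rate for estimating derivatives of order $\tau$. Since only $d$ numbers are unknown, both look pessimistic, and \cite{SMA} conjectures that the posterior does better. As evidence, \cite[Theorem 2.7]{SMA} shows that least squares over the exact solutions $\{u_\theta:\theta\in\Theta\}$, with $\Theta$ compact, has squared error $O_p(n^{-1}\log n)$ if $\theta\mapsto u_\theta$ is Lipschitz. Whether that last hypothesis can be dropped is left open in \cite[Section 2.2]{SMA}.

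\subsection{Main contributions}
We determine how far the exponents in \eqref{rates} can be improved over the class H\ref{H2}. The answer involves
\begin{equation}\label{taustar}
\tau_\star\eqdef\begin{cases}\tau&\text{if }m\ge2\text{ and }\tau\ge2,\\ \tau-1&\text{if }m=1\text{ or }\tau=1.\end{cases}
\end{equation}
For every equation satisfying H\ref{H2}, with the parameter, the H\"older norm of the solution and the inverse Gram matrix bounded, the parameter can be estimated with mean square error
\begin{equation}\label{newrate}
n^{-2(\beta-\tau_\star)/(2\beta+m)}
\end{equation}
up to logarithms (Theorem \ref{thm:upper}). Ordinary differential equations and first-order PDEs thus gain one derivative over \eqref{rates}.

Our main result, Theorem \ref{thm:main}, is that nothing more can be gained. For each $(m,\tau,\beta)$ we construct one equation \eqref{source}, not depending on $n$, with a unique $\beta$-H\"older solution for each $\theta$ in a compact set $\Theta\subset[0,1]$. Its minimax rate is $n^{-2\beta/(2\beta+m)}$ for the solution, and \eqref{newrate} up to logarithms for the parameter. The same holds on every nonempty relatively open subset of $\Theta$. We have $\Theta=[0,1]$ except possibly when $\tau=1$ or $(m,\tau)=(1,2)$. In particular, for $m,\tau\ge2$ both exponents in \eqref{rates} are optimal in a fully specified model with one real unknown.

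Two further results concern smoother equations. Theorem \ref{thm:linear} answers the question of \cite{SMA} negatively with a linear first-order initial value problem. Its coefficients are $C^\infty$, and the leading one vanishes only at the final time. Theorem \ref{thm:smooth} shows that, for $\beta\ge\tau+1$, a nonlinearity with $k$ bounded derivatives does not ensure a uniform $\sqrt n$ rate for the parameter when $2k(\beta-\tau_\star)<2\beta+m$.

The lower bounds apply to all estimators, hence to a PINN with any architecture, prior or penalty. The equations are built for the purpose. They show that faster rates need additional hypotheses on the equation, and they do not rule out such rates for the standard equations of physics.

\subsection{Related work}
Atchad\'e and Mukherjee \cite{AM} recently obtained $\sqrt n$-consistent estimators of $\theta_\star$ by debiasing a PINN, assuming a sufficiently smooth nonlinearity. Theorem \ref{thm:main} shows that Lipschitz continuity cannot replace that assumption, however large $\beta$ is. They also suggest \cite[Remark 3]{AM} that the approximation error of the network may prevent a faster rate for $u_\star$. The obstruction found here lies in the statistical model itself.

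The lower bounds that we know of in this area have an infinite-dimensional unknown. It is a coefficient function in \cite{NGW}, the source and boundary data in \cite{ZL}, and a vector field in \cite{SS}. Doum\`eche \cite{doumeche} shows that the nonparametric rate persists when the equation holds only up to a large enough residual. For exact elliptic and hyperbolic equations with constant coefficients and unknown boundary data, he finds the rate of dimension $m-1$. Our examples have no residual and no unknown data, and yet they have the rate of dimension $m$. For parametric ODEs under Lipschitz conditions, the solution set has parametric entropy \cite{ZM}.

Several of our tools are classical. Priors with many matching moments were used for nonsmooth functionals by Lepski, Nemirovski and Spokoiny \cite{LNS} and by Cai and Low \cite{CL}; see \cite{BM} for smooth functionals of derivatives. In those problems the priors need only separate the value of an integral. Here every function in their supports must solve one equation at every point, and must be its only solution for the corresponding parameter. We achieve this with general position arguments in the style of Whitney \cite{whitney} and the extension formula of McShane \cite{mcshane}. That one real parameter can index a very rich family is familiar from the functions $\sin(\theta x)$ \cite{vapnik} and from universal differential equations \cite{rubel,BP}. Statistical rates additionally require control of the H\"older norms and of the spacing of the parameter values.

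\subsection{Outline of the paper}
Section \ref{sec:u} presents the linear example. Section \ref{sec:theta} gives the upper bound for the parameter, the main lower bounds, and their version for smoother nonlinearities. The proofs are in the appendices.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|_2$ for the norm of $L^2(\nu)$, and $|\cdot|_\infty$ for the supremum norm. Let $\beta_-$ be the largest integer strictly below $\beta$. The norm $|u|_{\cC^\beta}$ of the H\"older space $\cC^\beta(\Omega)$ is the sum of the supremum norms of the derivatives of order at most $\beta_-$ and of the $(\beta-\beta_-)$-H\"older seminorms of those of order $\beta_-$. It dominates $\sup_x\|\J u(x)\|$. We identify real numbers with constant functions. The letter $c$ denotes positive constants that may change from line to line. They never depend on $n$ or on the scale index $\ell$ used in the proofs.

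When $\theta$ determines a unique solution $u_\theta$, we write $\PP_\theta$ and $\PE_\theta$ for the law of the data and its expectation. Estimators may be randomized, so a draw from a posterior distribution is an estimator. The laws $P,P'$ of the data under two regression functions $u,u'$ satisfy
\begin{equation}\label{KL}
\mathrm{KL}(P,P')=\frac{n|u-u'|_2^2}{2\sigma^2},\qquad
\mathrm{TV}(P,P')\le\min\Big\{\sqrt{\mathrm{KL}(P,P')/2},\ 1-\tfrac12e^{-\mathrm{KL}(P,P')}\Big\},
\end{equation}
and the two error probabilities of any test add up to at least $1-\mathrm{TV}$; see \cite[Chapter 2]{tsybakov}.

\section{Estimation rate of $u_\star$}\label{sec:u}

In this section $\Omega=(0,1)^m$, and we write $x=(t,y)$ with $t\in(0,1)$. Consider the initial value problem
\begin{equation}\label{linear}
a(t)\,\partial_tu+\big(b_0(t)+\theta b_1(t)\big)u=f(t,y),\qquad u(0,y)=0,\qquad\theta\in[0,1].
\end{equation}
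It has the form \eqref{pde} with $\tau=d=1$. The following result is proved in Appendix \ref{app:linear}.

\begin{theorem}\label{thm:linear}
Let $m\ge1$ and $\beta>1$. There exist $a,b_0,b_1\in C^\infty([0,1])$, with $a>0$ on $[0,1)$, and $f\in C^\infty(\bar\Omega)$ such that the following holds.
\begin{enumerate}
\item For each $\theta\in[0,1]$, problem \eqref{linear} has a unique solution $u_\theta$. The map $\theta\mapsto u_\theta$ is continuous in the supremum norm, $\sup_\theta|u_\theta|_{\cC^\beta}<\infty$, and $\inf_\theta\Sigma(u_\theta)>0$.
\item Under H\ref{H1} there is $c_0>0$ such that, for every sequence of estimators $\hat u_n$, the probabilities
\[
p_n(\theta)\eqdef\PP_\theta\Big(|\hat u_n-u_\theta|_2^2\ge c_0\,n^{-2\beta/(2\beta+m)}(\log n)^{-2}\Big)
\]
satisfy $\liminf_n\int_Ip_n(\theta)\rmd\theta\ge c_0|I|$ for every interval $I\subset[0,1]$. Moreover, $\limsup_np_n(\theta)\ge c_0$ for Lebesgue almost every $\theta$.
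\end{enumerate}
\end{theorem}

\begin{remark}
Compactness of the parameter set, uniqueness and a uniform H\"older bound therefore do not give the conclusion of \cite[Theorem 2.7]{SMA}. Without the Lipschitz hypothesis, the whole polynomial gain over nonparametric regression can be lost. Taking $\hat u_n$ to be a posterior draw shows that, at almost every fixed $\theta_\star$, the posterior does not contract with an exponent better than $\beta/(2\beta+m)$. The degeneracy at $t=1$ is needed: if $a(1)>0$, Gronwall's inequality makes $\theta\mapsto u_\theta$ Lipschitz.
\end{remark}

\section{Estimation rate of $\theta_\star$}\label{sec:theta}

\subsection{An upper bound for all Lipschitz equations}
Given $M\ge1$, let $\cM$ be the set of pairs $(\theta,u)$ such that $\cH_0u+\theta^\T\cH_1u=f$ in $\Omega$ and
\[
\|\theta\|\le M,\qquad|u|_{\cC^\beta}\le M,\qquad\lambda_{\min}(\Sigma(u))\ge1/M .
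\]
Neither a boundary condition nor uniqueness is required. The next theorem is proved in Appendix \ref{app:upper}.

\begin{theorem}\label{thm:upper}
Assume H\ref{H1} and H\ref{H2}, and let $d\ge1$. For all $(\theta,u),(\theta',u')\in\cM$,
\begin{equation}\label{stability}
\|\theta-\theta'\|\le c\,|u-u'|_\infty^{1-\tau_\star/\beta}.
\end{equation}
Furthermore, there are estimators $\hat\theta_n$ such that, for all large $n$,
\[
\sup_{(\theta_\star,u_\star)\in\cM}\PE\|\hat\theta_n-\theta_\star\|^2\le c\Big(\frac{\log n}{n}\Big)^{2(\beta-\tau_\star)/(2\beta+m)}.
\]
\end{theorem}

The reason for \eqref{taustar} is a count of dimensions. Since $\theta$ is the same at every point, we may compare two solutions where their jets are closest. If $m=1$ or $\tau=1$, the derivatives of order $\tau$ of $u-u'$ form the gradient of one function, and the gradient of a small function is small somewhere. Otherwise there are more than $m$ such derivatives, and they need not be small simultaneously at any point.

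\subsection{Matching lower bounds}
We choose the origin inside $\Omega$, and an open ball $B$ centered at $0$ with $\bar B\subset\Omega$. Fix $\rho\in C_c^\infty(B)$ with $|\rho|\le1$ and $\rho(x)=x_1$ near $0$. Set $K_m\eqdef2(3^m+m+4)$ and
\[
r_n\eqdef n^{-2\beta/(2\beta+m)},\qquad r_n'\eqdef n^{-2(\beta-\tau_\star)/(2\beta+m)}(\log n)^{-K_m}.
\]

\begin{theorem}\label{thm:main}
Let $m,\tau\ge1$ and $\beta>\tau$. There exist a function $F(x,p)$ on $\bar\Omega\times\R^{d_\tau}$ and a nonempty compact set $\Theta\subset[0,1]$ without isolated points, with the following properties.
\begin{enumerate}
\item $F$ is $1$-Lipschitz in $p$, and H\"older of order $\min(1,\beta-\tau)$ in $x$ uniformly in $p$.
\item If $\tau\ge2$ and $m+\tau\ge4$, then $\Theta=[0,1]$.
\item Problem \eqref{source} has a solution in $\cC^\beta(\Omega)$ if and only if $\theta\in\Theta$. This solution $u_\theta$ is unique in $\cC^\beta(\Omega)$, even if the boundary condition is dropped. It depends continuously on $\theta$ in the supremum norm, and $\sup_{\theta\in\Theta}|u_\theta|_{\cC^\beta}<\infty$.
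\item Under H\ref{H1}, for every open interval $I$ that meets $\Theta$ there is $c_I>0$ such that, for all large $n$,
\[
\inf_{\hat u}\sup_{\theta\in I\cap\Theta}\PE_\theta|\hat u-u_\theta|_2^2\ge c_I\,r_n,\qquad
\inf_{\hat\theta}\sup_{\theta\in I\cap\Theta}\PE_\theta(\hat\theta-\theta)^2\ge c_I\,r_n' .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:main}. The equation satisfies H\ref{H2}, and its solutions belong to $\cM$ for large $M$. Theorem \ref{thm:upper} therefore matches the second bound up to logarithms. The first is matched by standard nonparametric regression \cite{stone}. Because the bounds hold in every interval, they also apply to a fixed true parameter, which is the setting of \cite{SMA}.

\begin{corollary}\label{cor:generic}
In the model of Theorem \ref{thm:main}, let $(\hat\theta_n,\hat u_n)$ be any sequence of estimators, and let $a_n\to0$ be positive. For every $\theta$ in a dense $G_\delta$ subset of $\Theta$,
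\[
\limsup_n\frac{\PE_\theta|\hat u_n-u_\theta|_2^2}{a_nr_n}
=\limsup_n\frac{\PE_\theta(\hat\theta_n-\theta)^2}{a_nr'_n}=\infty .
\]
\end{corollary}

\subsection{Smoother nonlinearities}
A simpler version of the construction limits what finitely many derivatives of $F$ can provide. It is proved in Appendix \ref{app:smooth}.

\begin{theorem}\label{thm:smooth}
Let $\beta\ge\tau+1$ and let $k\ge1$ be an integer. There exist a function $F$ with bounded continuous derivatives of all orders up to $k$, and a countable compact set $\Theta$, such that \eqref{source} has exactly one solution $u_\theta$ for $\theta\in\Theta$ and none otherwise, and $\sup_\Theta|u_\theta|_{\cC^\beta}<\infty$. Under H\ref{H1}, for all large $n$,
\[
\inf_{\hat\theta}\sup_{\theta\in\Theta}\PE_\theta(\hat\theta-\theta)^2\ge c\,(r_n')^k .
\]
\end{theorem}

For example, if $m,\tau\ge2$ and $\tau+1\le\beta<2\tau+m/2$, no bias correction gives a uniform $\sqrt n$ rate for every twice continuously differentiable nonlinearity.

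\begin{remark}
We have not determined the exact logarithmic factor in \eqref{newrate}, and we do not claim that Theorem \ref{thm:smooth} is sharp for $k\ge2$. We do not know whether $\Theta$ can be an interval in Theorem \ref{thm:main} when $\tau=1$ or $(m,\tau)=(1,2)$. The estimator of Theorem \ref{thm:upper} is a minimum distance estimator, and we do not show that the PINN posterior attains its rate when $\tau_\star<\tau$.
\end{remark}

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We construct the solutions first and the equation afterwards. Section \ref{sec:families} gives two families of functions whose jets are separated at every point. Section \ref{sec:testing} shows that the data cannot tell them apart. Section \ref{sec:path} passes a curve through both families, and Section \ref{sec:equation} turns curves into equations. Section \ref{sec:finish} inserts such a curve into every parameter interval.

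Throughout, $\ell$ is a large integer and $h\eqdef2^{-\ell}$. We use two counts. First, by \eqref{taustar}, at least $m+1$ multi-indices satisfy $\tau_\star\le|\mathbf k|\le\tau$. Second, $d_\tau\ge m+1$ always, and if $\tau\ge2$ and $m+\tau\ge4$, then $d_\tau\ge m+3$ and $\tau_\star\ge1$. We call the latter situation the \emph{interval case}.

\subsection{Two families with separated jets}\label{sec:families}

Let $K\eqdef3^m+m+1$, $Q\eqdef[-\frac12,\frac12]^m$ and $Q^+\eqdef(-\frac34,\frac34)^m$.

\begin{lemma}\label{lem:bump}
For every large $\ell$ there is $\phi\in C_c^\infty(Q^+)$, with $\phi\ge1/2$ on $Q$ and with each derivative bounded independently of $\ell$, such that
\[
\max_{\tau_\star\le|\mathbf k|\le\tau}\Big|\sum_{j\in\Z^m}z_jD^{\mathbf k}\phi(y-j)\Big|\ge\ell^{-K}
\]
for all $y\in\R^m$ and all integers $z_j$ with $1\le|z_j|\le\ell+1$.
\end{lemma}

\begin{proof}
By translation we may take $y\in Q$, and then only $j\in\{-1,0,1\}^m$ contribute. Fix $\chi\in C_c^\infty(Q^+)$ equal to $1$ near $Q$. Let $\mathcal P$ be the space of polynomials of degree at most $D$, where $D$ is large enough that jets can be prescribed freely at the $3^m$ points $y-j$. These configurations are bounded translates of one another, so interpolation can be done by a linear map whose norm is bounded uniformly in $y\in Q$. Set $\phi=\chi(1+\pi)$, where $\pi$ is uniform on a fixed ball of $\mathcal P$, so small that $|\pi|\le1/2$ on $Q$.

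Let $V(y,z)$ be the vector of the sums in the statement. It is an affine function of $\pi$. Its linear part has a right inverse of uniformly bounded norm: prescribe at $y$ the desired derivatives divided by $z_0$, and prescribe the zero jet at the other points. Hence $V(y,z)$ has a uniformly bounded density. As it has at least $m+1$ coordinates,
\[
\PP(\|V(y,z)\|_\infty\le2\eps)\le c\,\eps^{m+1},\qquad 0<\eps\le1 .
\]
Also, $V$ is $c\ell$-Lipschitz in $y$. Take a union bound over the $O(\ell^{3^m})$ relevant arrays $z$ and over a net of $Q$ with $O((\ell/\eps)^m)$ points. The probability that $\|V(y,z)\|_\infty\le\eps$ for some $(y,z)$ is then at most $c\,\ell^{3^m+m}\eps$. For $\eps=\ell^{-K}$ and large $\ell$, this is less than $1$.
\end{proof}

Fix an amplitude $\mu\in(0,1]$ and define
\[
w_\xi(x)\eqdef\frac{\mu h^\beta}{\ell}\sum_j\xi_j\,\phi(x/h-j),\qquad\xi_j\in\{1,\dots,\ell+1\}.
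\]
The sum is over the $O(h^{-m})$ indices for which $h(j+Q^+)$ meets $\bar\Omega$. Let $\cW_0$ be the set of the $w_\xi$ with all $\xi_j$ even, $\cW_1$ the set of those with all $\xi_j$ odd, and $\cW\eqdef\cW_0\cup\cW_1$. The bumps have bounded overlap, so every $w\in\cW$ satisfies
\begin{equation}\label{size}
|w|_{\cC^\beta}\le c\mu,\qquad|w|_\infty\le ch^\beta,\qquad\sup_x\|\J w(x)\|\le ch^{\beta-\tau},
\end{equation}
with $c$ independent of $\mu$. If $w$ and $w'$ come from two different sets among $\{0\},\cW_0,\cW_1$, Lemma \ref{lem:bump} gives, for large $\ell\ge1/\mu$,
\begin{equation}\label{sep}
\|\J w(x)-\J w'(x)\|\ge\delta_\ell\eqdef h^{\beta-\tau_\star}\ell^{-K-2}\qquad\text{for all }x\in\bar\Omega .
\end{equation}

\subsection{Testing bounds}\label{sec:testing}

Let $\ell(n)$ be the smallest $\ell$ for which $nh^{2\beta+m}\le1$. For this value, $h\asymp n^{-1/(2\beta+m)}$ and $\ell\asymp\log n$.

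\begin{lemma}\label{lem:test}
Let $e$ be a bounded function with $|e|\ge1$ on $B$. Suppose that for every large $\ell$ we have a function $\bar u$, a number $\Delta_\ell>0$, and pairs $(\theta_w,u_w)$, $w\in\cW$, such that
\[
|u_w-\bar u-ew|_\infty\le ch^{2\beta+m},\qquad\text{and}\qquad
\theta_{w'}-\theta_w\ge\Delta_\ell\ \text{ for }w\in\cW_0,\ w'\in\cW_1 .
\]
For large $n$ and $\ell=\ell(n)$, the minimax mean square errors over these pairs are at least $c\Delta_\ell^2$ for $\theta_w$ and at least $c\,r_n$ for $u_w$.
\end{lemma}

\begin{proof}
We start with the parameter. By \eqref{KL}, replacing $u_w$ with $\bar u+ew$ changes the law of the data by $O(n^{-1/2})$ in total variation, so we make this replacement. Put a prior on $\cW_b$ by taking the $\xi_j$ independent, each distributed as $1+\mathrm{Bin}(\ell,1/2)$ conditioned to have parity $b$.

Since $nh^m\asymp h^{-2\beta}$, Chernoff's bound shows that, with probability tending to $1$, each cube $h(j+Q^+)$ contains at most $cnh^m$ design points. Condition on such a design, and pass from one prior to the other one coordinate at a time. Given the other coordinates, there is a sufficient statistic for $\xi_j$ with law $\mathbf N(\varsigma\xi_j,1)$, where
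\[
\varsigma^2\le cnh^{2\beta+m}/\ell^2\le c/\ell^2 .
\]
Let $\varphi$ be the standard normal density. Up to sign and translation, the two mixture densities of this statistic differ by
\[
2^{1-\ell}\sum_{i=0}^\ell(-1)^i\binom\ell i\varphi(\cdot-i\varsigma).
\]
The sum is a finite difference of order $\ell$, so its $L^1$ norm is at most $\varsigma^\ell\int|\varphi^{(\ell)}|$. By Cauchy--Schwarz, $\int|\varphi^{(\ell)}|\le\sqrt{\ell!}$, because the $\ell$-th Hermite polynomial has second moment $\ell!$. Each coordinate thus costs at most $(c/\ell)^{\ell/2}$ in total variation. The total cost is $O(2^{m\ell}(c/\ell)^{\ell/2})$, which tends to $0$. An estimate with error less than $\Delta_\ell/2$ identifies $b$. The maximal risk is therefore at least $(1-o(1))\Delta_\ell^2/8$.

For the solution we use the original functions $u_w$. For each of the $\asymp h^{-m}$ indices with $h(j+Q^+)\subset B$, let $\xi_j$ be either $1$ or the largest odd integer not exceeding $\ell+1$. Set the other coordinates to $1$. On the cube $h(j+\frac12Q)$ only the $j$-th bump is nonzero. Two functions $u_w$ with different $\xi_j$ therefore differ by at least $ch^\beta$ on that cube, and these cubes are disjoint. Two functions whose arrays differ in one coordinate have $|u_w-u_{w'}|_2^2\le ch^{2\beta+m}$, so their divergence \eqref{KL} is bounded. Assouad's lemma \cite[Theorem 2.12]{tsybakov} gives a risk of at least $ch^{-m}h^{2\beta+m}\ge c\,r_n$.
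\end{proof}

\subsection{A curve through both families}\label{sec:path}

Write $\eta\eqdef\ell^{-3}$ and $\delta\eqdef\delta_\ell$. As $\ell\to\infty$, both $\delta$ and $h^{\beta-\tau}$ are $o(\eta)$, and $h^{2\beta+m}=o(\delta)$. Inequalities between functions or their jets are meant at every point of $\bar\Omega$.

\begin{lemma}\label{lem:block}
For large $\ell$ there exist $t_\ell\in(0,\delta]$, a continuous piecewise affine map $t\mapsto\gamma_t\in C^\infty(\bar\Omega)$ on $[0,t_\ell]$, and a set $T_\ell\subset[0,t_\ell]$ such that:
\begin{enumerate}
\item[(i)] $T_\ell$ contains $0$, and is the union of $\{t_\ell\}$ and finitely many nondegenerate closed intervals. In the interval case, $T_\ell=[0,t_\ell]$.
\item[(ii)] $\gamma_0=-2\eta$, $\gamma_{t_\ell}=2\eta$, $|\gamma_t|_{\cC^\beta}\le c\mu+3\eta$, $\|\J\gamma_t\|\le3\eta$, $|\partial_t\gamma_t|\ge1$ on each affine piece, and
\[
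\gamma_0+t\le\gamma_t\le\gamma_{t_\ell}-(t_\ell-t).
\]
\item[(iii)] $\|\J\gamma_t-\J\gamma_{t'}\|\ge\ell|t-t'|$ for $t,t'\in T_\ell$.
\item[(iv)] There are distinct points $t_w\in T_\ell$, $w\in\cW$, with $|\gamma_{t_w}-w|_{\cC^\beta}\le h^{2\beta+m}$, such that $t_{w'}-t_w\ge\delta/(32\ell)$ for $w\in\cW_0$ and $w'\in\cW_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
List $\cW_0=\{w_1,w_2,\dots\}$ and $\cW_1=\{w_1',w_2',\dots\}$. Let $P_0,\dots,P_N$ be the sequence of functions
\[
-2\eta,\ -\eta,\ w_1,\ -\eta,\ w_2,\ \dots,\ -\eta,\ \eta,\ w_1',\ \eta,\ w_2',\ \dots,\ \eta,\ 2\eta,
\]
and let $P(s)$, $s\in[0,N]$, interpolate it linearly. We call the edge from $-\eta$ to $\eta$ central. Let $s_0$ be its midpoint, so that $P(s_0)=0$. Let $g(s)$ be $\eta(s-s_0)$ truncated to the range $[-\delta/32,\delta/32]$. Put $S=[0,N]$ in the interval case, and $S=\{0,\dots,N\}$ otherwise.

\step{Step 1} We show that if $s<s'$ in $S$ satisfy $g(s)<g(s')$ and are not both on the central edge, then
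\begin{equation}\label{step1}
\|\J P(s)-\J P(s')\|\ge3\delta/16 .
\end{equation}
If $S$ is finite, then $P(s)\in\{-2\eta,-\eta\}\cup\cW_0$ and $P(s')\in\{\eta,2\eta\}\cup\cW_1$, and \eqref{step1} follows from \eqref{size} and \eqref{sep}.

In the interval case $\tau_\star\ge1$, so $|w|_\infty\le\delta/20$ and $\|\J w\|\le\eta$ for $w\in\cW$. By symmetry we may assume that $s$ is not on the central edge. Since $g(s)<g(s')$, the point $s$ precedes that edge and $s'>s_0-\delta/(32\eta)$. With $s''=\max(s',s_0)$ we have $\|\J P(s')-\J P(s'')\|\le\delta/16$. It suffices to separate $\J P(s)$ and $\J P(s'')$ by $\delta/4$.

If $s$ is on the first edge or $s''$ is on the last, the values differ by at least $\eta-\delta/20$. Otherwise
\[
P(s)=(1-\alpha)w-\alpha\eta,\qquad P(s'')=(1-\alpha')w'+\alpha'\eta,
\]
with $\alpha,\alpha'\in[0,1]$, $w\in\cW_0$ and $w'\in\cW_1\cup\{0\}$. Put $y=(\alpha+\alpha')\eta$. By \eqref{sep} the jets differ by at least $\delta-2y$, and the values differ by at least $y-\delta/10$. One of these two numbers is at least $\delta/4$.

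\step{Step 2} We remove the self-intersections. Add a polynomial $\pi_i$ of degree at most $\tau$ to each $P_i$ with $0<i<N$, and call the resulting path $\tilde P$. We claim that for almost every choice of $(\pi_i)$ there is $\kappa>0$ with
\begin{equation}\label{step2}
\|\J\tilde P(s)-\J\tilde P(s')\|\ge\kappa|s-s'|,\qquad s,s'\in S .
\end{equation}
A difference quotient of $\tilde P$ over an interval of length less than $1$ is a convex combination of two consecutive edge vectors. It therefore equals a difference quotient over an interval of length $1$. By compactness, it is enough to show that $\J\tilde P(s)(x)\ne\J\tilde P(s')(x)$ for all $x\in\bar\Omega$ and all $s,s'\in S$ with $s'-s\ge1$.

Write $\tilde P(s')-\tilde P(s)=\sum_i\omega_i\tilde P_i$, where $\omega=\omega(s,s')$ is the difference of the interpolation weights. It is Lipschitz in $(s,s')$, it is nonzero, and its entries sum to $0$. If $\omega_i=0$ for all $0<i<N$, the difference is the nonzero constant $4\eta\omega_N$.

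Now fix $0<i<N$ and all the polynomials other than $\pi_i$. A polynomial of degree at most $\tau$ is determined by its jet at one point. On the set where $\omega_i\ne0$, the equation $\sum_l\omega_l\J\tilde P_l(x)=0$ thus determines $\pi_i$ as a locally Lipschitz function of $(x,s,s')$. These triples form a set of dimension at most $m+2$ in the interval case, and at most $m$ otherwise. In both cases this is less than $d_\tau$, the dimension of the space of the $\pi_i$. The bad values of $\pi_i$ form a null set, and Fubini's theorem proves the claim.

Choose such polynomials with $|\pi_i|_{\cC^\beta}\le h^{2\beta+m}\le\delta/32$. Every edge then satisfies $|\tilde P_{i+1}-\tilde P_i|\ge\eta/2$, and the central edge satisfies $\tilde P_{i+1}-\tilde P_i>\eta$. For the pairs of Step 1 the distance remains at least $\delta/8$, while $g$ varies by at most $\delta/16$. Hence
\begin{equation}\label{step2b}
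\|\J\tilde P(s)-\J\tilde P(s')\|>|g(s)-g(s')|\qquad\text{for distinct }s,s'\in S .
\end{equation}
If $S$ is finite, we now enlarge it to $\{N\}\cup\bigcup_{i<N}[i,i+\iota]$ with $\iota>0$ small. Then \eqref{step2}, with a smaller $\kappa$, and \eqref{step2b} remain true. For points in different pieces this follows by continuity. Within one piece, $g$ is constant and $|\partial_s\tilde P|\ge\eta/2$.

\step{Step 3} Decrease $\kappa$ so that $\kappa N\le\delta$, and reparametrize by
\[
t(s)=\frac{g(s)-g(0)+\kappa s}{2\ell},\qquad\gamma_{t(s)}=\tilde P(s),\qquad t_\ell=t(N),\qquad T_\ell=t(S).
\]
Property (i) is clear, and (iii) is the average of \eqref{step2} and \eqref{step2b}. Property (iv) holds because $g$ increases by $\delta/16$ along the central edge. The norm bounds in (ii) follow from \eqref{size}. Since $\rmd t/\rmd s\le\eta/2$, we have $|\partial_t\gamma_t|\ge1$. This gives $\gamma_t\ge\gamma_0+t$ on the first edge, along which $\gamma_t$ increases. On the other edges, $\gamma_t\ge-3\eta/2\ge\gamma_0+t_\ell$. The upper bound is symmetric.
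\end{proof}

Next we join the curves of all large scales into a small perturbation of a straight line.

\begin{lemma}\label{lem:chain}
Let $\eps\in(0,1/2)$. There exist $\mu$, $\ell_0$, a closed set $T\supset\R\setminus(0,\eps)$, equal to $\R$ in the interval case, and a map $t\mapsto z_t\in C^\infty(\bar\Omega)$ on $\R$ such that:
\begin{enumerate}
\item[(a)] $z_t=t$ for $t\notin(0,\eps)$, and $|z_t-t|_{\cC^\beta}\le\eps$ for all $t$.
\item[(b)] For $t<t'$ in $T$, either $\|\J z_{t'}-\J z_t\|\ge(t'-t)/\eps$, or $z_{t'}-z_t\ge(1-\eps)(t'-t)$.
\item[(c)] For each $t$ there is $c_t$ such that, for $t'$ near $t$, $|z_{t'}-z_t|\ge(1-\eps)|t'-t|$ and $\|\J z_{t'}-\J z_t\|\le c_t|t'-t|$.
\item[(d)] The union of the open intervals contained in $T$ on which $z$ is affine is dense in $T$.
\item[(e)] For $\ell\ge\ell_0$ and $t\in T_\ell$, we have $1/\ell+t\in T$ and $z_{1/\ell+t}=1/\ell+\gamma_t$, where $\gamma$ is the curve of Lemma \ref{lem:block} at scale $\ell$.
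\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\mu$ small, and then $\ell_0>1+1/\eps$ large. Define $z$ on each block $[1/\ell,1/\ell+t_\ell]$, $\ell\ge\ell_0$, by the formula in (e). Set $z_t=t$ outside $(0,1/(\ell_0-1))$, and interpolate linearly on the remaining gaps. Obtain $T$ by deleting the open sets $1/\ell+([0,t_\ell]\setminus T_\ell)$ from $\R$. Properties (a), (d) and (e) follow from Lemma \ref{lem:block}.

A gap next to block $\ell$ has length of order $\ell^{-2}$, whereas $\eta=\ell^{-3}$. On such a gap, $z_t$ is constant in $x$ and has slope $1-O(1/\ell)\ge1-\eps$ in $t$. Also $\|\J z_t\|\le2|t|$ for all $t$, so $z$ is continuous at $0$.

If $t$ and $t'$ lie in the same block, the first alternative in (b) follows from (iii). Otherwise we add the increments over the gaps and the whole or partial blocks between $t$ and $t'$. The last inequalities in (ii) then give the second alternative. At $t\ne0$, property (c) holds because $z$ is piecewise affine near $t$ with $|\partial_tz_t|\ge1-\eps$. At $t=0$, it follows from the same sum of increments and from $\|\J z_{t'}\|\le2|t'|$.
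\end{proof}

\subsection{From curves to equations}\label{sec:equation}

Let $A\ge2$. A family $v_\theta\in C^\infty(\bar\Omega)$, indexed by a nonempty compact set $\Theta\subset[0,1]$, is called an \emph{$A$-regular curve} if:
\begin{enumerate}
\item[(R1)] $\|\J v_\theta-\J v_\vartheta\|\ge A|\theta-\vartheta|$ for all $\theta,\vartheta\in\Theta$.
\item[(R2)] For each $\theta\in\Theta$ there is $c_\theta$ such that, for $\vartheta\in\Theta$ near $\theta$, $|v_\theta-v_\vartheta|\ge A|\theta-\vartheta|$ and $\|\J v_\theta-\J v_\vartheta\|\le c_\theta|\theta-\vartheta|$.
\item[(R3)] The union of the open intervals contained in $\Theta$ on which $v$ is affine is dense in $\Theta$.
\end{enumerate}
Fix $\psi\in C^\infty(\R^m)$ that is positive on $\Omega$, zero outside $\Omega$, and equal to $1$ on $B$. Note that $|\rho|\le\psi$. With an $A$-regular curve we associate
\begin{equation}\label{defF}
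u_\theta\eqdef\psi v_\theta,\qquad
F(x,p)\eqdef\min_{\vartheta\in\Theta}\big\{\vartheta\rho(x)+\|p-\J u_\vartheta(x)\|\big\}.
\end{equation}

\begin{lemma}\label{lem:realize}
The pairs $(\theta,u)$, with $\theta\in\R$, that solve $F(x,\J u(x))=\theta\rho(x)$ classically in $\Omega$ are exactly the pairs $(\theta,u_\theta)$ with $\theta\in\Theta$.
\end{lemma}

\begin{proof}
Since $\psi=1$ on $B$ and $\rho=0$ outside $B$, (R1) gives
\begin{equation}\label{R1u}
\|\J u_\theta(x)-\J u_\vartheta(x)\|\ge2|\rho(x)|\,|\theta-\vartheta| .
\end{equation}
For $p=\J u_\theta(x)$, the minimum in \eqref{defF} is therefore attained at $\vartheta=\theta$, and $(\theta,u_\theta)$ is a solution. At any $x\in\Omega$, multiplication by $\psi$ acts invertibly on jets. Thus $\vartheta\mapsto\J u_\vartheta(x)$ is also injective.

Conversely, let $(\theta,u)$ be a solution. For each $x\in\Omega$ choose a minimizer $\vartheta(x)$ in \eqref{defF} with $p=\J u(x)$. It satisfies
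\begin{equation}\label{touch}
\|\J u(x)-\J u_\vartheta(x)\|=(\theta-\vartheta)\rho(x).
\end{equation}
By continuity, every limit point of $\vartheta(y)$ as $y\to x$ also satisfies \eqref{touch} at $x$. Approaching $0$ from the side $\rho>0$ gives a limit point $\vartheta_+\le\theta$. Approaching from the side $\rho<0$ gives a limit point $\vartheta_-\ge\theta$. Since $\rho(0)=0$, both satisfy $\J u_{\vartheta_\pm}(0)=\J u(0)$. Injectivity gives $\vartheta_+=\vartheta_-=\theta$. Hence $\theta\in\Theta$, and the relatively closed set
\[
E=\{x\in\Omega:\J u(x)=\J u_\theta(x)\}
\]
contains $0$.

Let $x\in E$. By \eqref{R1u} if $\rho(x)\ne0$, and by injectivity if $\rho(x)=0$, the only solution of \eqref{touch} at $x$ is $\vartheta=\theta$. So $\vartheta(y)\to\theta$ as $y\to x$. For $y$ near $x$, (R2) and \eqref{touch} give
\[
|(u-u_\theta)(y)|\ge\psi(y)\,|\theta-\vartheta(y)|,\qquad
\|\nabla(u-u_\theta)(y)\|\le c\,|\theta-\vartheta(y)| .
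\]
Hence $\|\nabla(u-u_\theta)\|\le c|u-u_\theta|$ in a ball around $x$. Gronwall's inequality along rays from $x$ shows that $u=u_\theta$ in that ball. So $E$ is open, and $E=\Omega$.
\end{proof}

\subsection{Finishing the proof}\label{sec:finish}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Enumerate the open intervals with rational endpoints as $I_1,I_2,\dots$. We construct $A_i$-regular curves $(\Theta_i,v^i)$ with $A_i=2+2^{-i}$, starting from $\Theta_0=[0,1]$ and $v^0_\theta=3\theta$. Let $u^i$ and $F_i$ be given by \eqref{defF}. At each stage we mark a countable compact set of parameters, which later stages leave untouched.

\step{Step 1: insertion.} If $I_i$ misses $\Theta_{i-1}$, we change nothing. Otherwise, by (R3), there is an interval $[\theta_i-r,\theta_i+r]\subset I_i\cap\Theta_{i-1}$ that contains no marked point and on which $v^{i-1}$ is affine. Its slope $e\in C^\infty(\bar\Omega)$ satisfies $|e|\ge A_{i-1}$ by (R2). Apply Lemma \ref{lem:chain} with $\eps<r/2$, and set
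\[
\Theta_i=\Theta_{i-1}\cap(\theta_i+T),\qquad
v^i_{\theta_i+t}=v^{i-1}_{\theta_i+t}+e\,(z_t-t).
\]
The curve changes only on $(\theta_i,\theta_i+\eps)$, and $v^i_{\theta_i+t}=v^{i-1}_{\theta_i}+ez_t$ for $|t|\le r$. We mark $\theta_i$ and all the points $\theta_i+1/\ell+t_w$ with $\ell\ge\ell_0$.

For small $\eps$ the new curve is $A_i$-regular. Indeed, (R2) and (R3) follow from (c) and (d). We check (R1), with constants $c$ that may depend on $e$ but not on $\eps$. If both parameters lie in $[\theta_i-r,\theta_i+r]$, we use (b) and the invertibility on jets of multiplication by $e$. This gives (R1) with the constant $\min\{c/\eps,(1-\eps)A_{i-1}\}$. If one parameter lies in $(\theta_i,\theta_i+\eps)$ and the other lies outside $[\theta_i-r,\theta_i+r]$, they are at least $r/2$ apart. Then (a) gives (R1) with the constant $A_{i-1}-c\eps/r$. Both constants exceed $A_i$ for small $\eps$. All other pairs are unchanged.

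By (a), $|v^i_\theta-v^{i-1}_\theta|_{\cC^\beta}\le c\eps$ on $\Theta_i$. Also $|F_i-F_{i-1}|_\infty\le c\eps$. To see this, note that in either minimum \eqref{defF}, each term with $\vartheta\in(\theta_i,\theta_i+\eps)$ is within $c\eps$ of the common term with $\vartheta=\theta_i$.

\step{Step 2: passage to the limit.} By Lemma \ref{lem:realize} and the Arzel\`a--Ascoli theorem, for each $i\ge1$ there is $b_i>0$ with the following property. If $|\theta|\le i$, $|u|_{\cC^\beta}\le i$ and $|F_i(\cdot,\J u)-\theta\rho|_\infty\le b_i$, then
\begin{equation}\label{near}
|\theta-\vartheta_i|+|u-u^i_{\vartheta_i}|_\infty\le1/i\qquad\text{for some }\vartheta_i\in\Theta_i .
\end{equation}
Indeed, a sequence of counterexamples with residuals tending to $0$ would have a subsequence converging, with its jets, to an exact solution that violates Lemma \ref{lem:realize}. At stage $i$ we take $\eps$ so small that
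\[
\sup_{\theta\in\Theta_i}|v^i_\theta-v^{i-1}_\theta|_{\cC^\beta}\le2^{-i},\qquad
|F_i-F_{i-1}|_\infty\le2^{-i}\min(1,b_1,\dots,b_{i-1}).
\]
Define $\Theta=\bigcap_i\Theta_i$, $u_\theta=\lim_iu^i_\theta$ and $F=\lim_iF_i$. In the interval case, $\Theta=[0,1]$.

We have $|v^i_\theta|_{\cC^\beta}\le4$ throughout. By \eqref{defF}, the $F_i$ satisfy assertion 1 with uniform constants, and so does $F$. The $u_\theta$ are bounded in $\cC^\beta$, vanish on $\partial\Omega$, and depend continuously on $\theta$ in the supremum norm. Passing to the limit in the equations shows that they solve \eqref{source}.

Suppose now that $u\in\cC^\beta(\Omega)$ satisfies $F(\cdot,\J u)=\theta\rho$. Since $|F-F_i|_\infty\le b_i$, \eqref{near} holds for all large $i$. The sets $\Theta_i$ are compact and decreasing, so $\theta\in\Theta$. For fixed $l\le i$ we have $|u^i_{\vartheta_i}-u^l_{\vartheta_i}|_\infty\le c2^{-l}$, and $u^l_{\vartheta_i}\to u^l_\theta$ as $i\to\infty$. Thus $|u-u^l_\theta|_\infty\le c2^{-l}$ for every $l$, and $u=u_\theta$. This proves assertion 3.

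\step{Step 3: the lower bounds.} An open interval $I$ that meets $\Theta$ contains some $I_i$ that meets $\Theta$, so an insertion was made in $I_i$. The infinitely many points marked at that stage belong to $I\cap\Theta$. In particular, $\Theta$ has no isolated point. The solutions at these points were not changed later. For every $\ell\ge\ell_0$, the parameters $\theta_w=\theta_i+1/\ell+t_w$ therefore satisfy
\[
\big|u_{\theta_w}-\psi\,(v^{i-1}_{\theta_i}+e/\ell)-\psi e\,w\big|_\infty\le ch^{2\beta+m}.
\]
Lemma \ref{lem:test} applies with the multiplier $\psi e$ and with $\Delta_\ell=\delta_\ell/(32\ell)$. Since $K_m=2K+6$, we have $\Delta_{\ell(n)}^2\asymp r_n'$. This proves assertion 4.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:generic}]
Let $R_n(\theta)=\PE_\theta|\hat u_n-u_\theta|_2^2$. The density of the data is continuous in $\theta$, so $R_n$ is lower semicontinuous by Fatou's lemma. For each $N$, the set of $\theta\in\Theta$ such that $R_n(\theta)>Na_nr_n$ for some $n\ge N$ is therefore relatively open. It is dense by Theorem \ref{thm:main}. The same holds for the risk of $\hat\theta_n$ and the rate $r_n'$. Baire's theorem completes the proof.
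\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\begin{proof}
\texttt{Step 1: stability.} Let $(\theta,u),(\theta',u')\in\cM$ with $\theta\ne\theta'$. Put $v=u-u'$ and $\omega=(\theta-\theta')/\|\theta-\theta'\|$. Subtracting the two equations and using H\ref{H2} gives
\[
\|\theta-\theta'\|\,|\omega^\T\cH_1u(x)|\le c\,\|\J v(x)\|,\qquad x\in\Omega .
\]
The functions $\omega^\T\cH_1u$ are uniformly bounded and equicontinuous, and their squared $L^2$ norms are at least $1/M$. A sufficiently thin boundary layer contributes at most $1/(2M)$ to that squared norm. Hence there is $r>0$, depending only on $\cM$, such that each of these functions has modulus at least $1/(2\sqrt M)$ on some closed ball $B'$ of radius $r$ inside
\[
\Omega_r\eqdef\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge r\}.
\]
Consequently $\|\theta-\theta'\|\le c\min_{B'}\|\J v\|$. We claim that
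\begin{equation}\label{minjet}
\min_{B'}\|\J v\|\le c\max_{|\mathbf k|\le\tau_\star}\sup_{B'}|D^{\mathbf k}v| .
\end{equation}
This is trivial if $\tau_\star=\tau$. Otherwise let $g=v$ when $\tau=1$, and $g=v^{(\tau-1)}$ when $m=1$. In either case $\nabla g$ lists all the derivatives of $v$ of order $\tau$. Let $x_0$ be the center of $B'$ and $A=\sup_{B'}|g|$, which we may assume positive. The function $g(x)+3A\|x-x_0\|^2/r^2$ is at most $A$ at $x_0$ and at least $2A$ on $\partial B'$. It has an interior minimum, at which $\|\nabla g\|\le6A/r$. This proves \eqref{minjet}.

The Landau--Kolmogorov interpolation inequality on a ball states that, for $|\mathbf k|<\beta$,
\[
\sup_{B'}|D^{\mathbf k}v|\le c\,\big(\sup_{B'}|v|\big)^{1-|\mathbf k|/\beta}\,|v|_{\cC^\beta}^{|\mathbf k|/\beta}.
\]
Since $|v|_{\cC^\beta}\le2M$, we obtain
\begin{equation}\label{interior}
\|\theta-\theta'\|\le c\,\big(\sup_{\Omega_r}|u-u'|\big)^{1-\tau_\star/\beta},
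\end{equation}
which implies \eqref{stability}.

\step{Step 2: estimation.} Let $\mathsf K$ be a bounded, compactly supported kernel with integral $1$ whose moments of orders $1,\dots,\beta_-$ vanish. With $h=(\log n/n)^{1/(2\beta+m)}$, set
\[
\tilde u(x)=\frac{\operatorname{vol}(\Omega)}{nh^m}\sum_{i=1}^nY_i\,\mathsf K\Big(\frac{\mathbf s_i-x}{h}\Big).
\]
Let $G$ be a $1/n$-net of $\Omega_r$ with $O(n^m)$ points, and let $Z=\max_G|\tilde u-u_\star|$. For large $n$ the bias on $\Omega_r$ is $O(h^\beta)$. Bernstein's inequality and a union bound then give
\[
\PE Z^2\le c\Big(h^{2\beta}+\frac{\log n}{nh^m}\Big)\le ch^{2\beta}.
\]
Fix a sequence that is dense in $\cM$ for the norm $\|\theta\|+|u|_\infty$. Let $(\hat\theta_n,\hat u_n)$ be its first element that minimizes $\max_G|\tilde u-u|$ over $\cM$ to within $1/n$. The functions in $\cM$ are uniformly Lipschitz, so $\sup_{\Omega_r}|\hat u_n-u_\star|\le2Z+c/n$. By \eqref{interior} and Jensen's inequality, $\PE\|\hat\theta_n-\theta_\star\|^2\le ch^{2(\beta-\tau_\star)}$.
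\end{proof}

\section{Proof of Theorem \ref{thm:smooth}}\label{app:smooth}

\begin{proof}
We use the notation of Appendix \ref{app:main} with $\mu=1$, and write $p_0$ for the coordinate of order zero of a jet $p$. For all large $\ell$ and all $w\in\cW$ at scale $\ell$, put $v_w=1/\ell+\gamma_{t_w}$ and $u_w=\psi v_w$.

By Lemma \ref{lem:block}, the compact graphs $\{(x,\J v_w(x)):x\in\bar\Omega\}$ at scale $\ell$ are disjoint, and they lie in the slab $|p_0-1/\ell|\le\ell^{-3}$. Since $\beta\ge\tau+1$, the jets are uniformly Lipschitz in $x$. By \eqref{sep}, graphs of opposite parity are thus at distance at least $c\delta_\ell$ in $\R^m\times\R^{d_\tau}$.

Mollifying indicator functions at this scale gives a smooth function $G_\ell$ with the following properties. It is supported in $|p_0-1/\ell|\le2\ell^{-3}$. It equals $(1+b)\delta_\ell^k/\ell$ near the graphs with $w\in\cW_b$. Its derivatives of order at most $k$ are $O(1/\ell)$. After adding sufficiently small smooth bumps, we may instead assume that $G_\ell$ equals a constant $\theta_w$ near the graph of $\J v_w$, where
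\[
|\theta_w-(1+b)\delta_\ell^k/\ell|\le\delta_\ell^k/(4\ell)
\]
and the $\theta_w$ of all scales are distinct. The slabs are disjoint, so $G=\sum_\ell G_\ell$ has bounded continuous derivatives up to order $k$.

The graphs over $\bar\Omega$ of all the $\J u_w$, together with the graph of the zero jet, form a closed set. Let $Z\ge0$ be a smooth function with bounded derivatives that vanishes exactly on this set. Define
\[
F=\rho G+Z,\qquad\Theta=\{0\}\cup\{\theta_w\}.
\]
The pairs $(0,0)$ and $(\theta_w,u_w)$ solve \eqref{source}.

Conversely, any solution satisfies
\begin{equation}\label{ZG}
Z(x,\J u(x))=\big(\theta-G(x,\J u(x))\big)\rho(x).
\end{equation}
Since $Z\ge0$ and $\rho$ changes sign at $0$, we have $\theta=G(0,\J u(0))$ and $Z(0,\J u(0))=0$. There are two cases.

Suppose first that $\J u(0)=\J u_w(0)$, so that $\theta=\theta_w$. Near any point where $\J u=\J u_w$, the right side of \eqref{ZG} vanishes. Over $\Omega$, the graph of $\J u_w$ is locally isolated in the zero set of $Z$. The set where $\J u=\J u_w$ is therefore open and closed in $\Omega$, and $u=u_w$.

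Suppose next that $\J u(0)=0$, so that $\theta=0$. At each $x\in\Omega$, either $Z(x,\J u(x))=0$, or $x\in B$ and $G(x,\J u(x))\ne0$. In both situations
\[
u(x)/\psi(x)\in\{0\}\cup\bigcup_\ell\,[1/\ell-2\ell^{-3},\,1/\ell+2\ell^{-3}].
\]
The connected component of $0$ in this set is $\{0\}$, so $u=0$.

Finally, Lemma \ref{lem:test} applies with $e=\psi$ and $\Delta_\ell=\delta_\ell^k/(2\ell)$, and $\Delta_{\ell(n)}^2\ge c\,(r_n')^k$.
\end{proof}

\section{Proof of Theorem \ref{thm:linear}}\label{app:linear}

We use two elementary facts. First, the functions
\[
\theta\mapsto\int_0^1e^{\theta(1-r)}g(r)\,\rmd r,\qquad g\in C_c^\infty(0,1),
\]
are dense in $C([0,1])$. Indeed, a signed measure that annihilates them has a Laplace transform vanishing on $(0,1)$, and so is zero.

Second, take finitely many smooth functions on the product of $[0,1)$ with a compact cube. There is a smooth positive function of $t\in[0,1)$ whose products with them extend smoothly to $t=1$. It is obtained by summing a locally finite partition of unity of $[0,1)$, with compact supports, against rapidly decreasing positive weights. We call it a damping factor.

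\begin{proof}[Proof of Theorem \ref{thm:linear}]
\texttt{Step 1: the solutions.} For each $\ell\ge2$ take $\lceil2^\ell/(4\ell^2)\rceil$ time intervals of length $2^{-\ell}$. Their total length is less than $1$. Arrange them in order of increasing $\ell$ so that they tile $[t_0,1)$, where $t_0>0$. Over each interval lies a slab $S$ of $\Omega$, which we divide into cubes of side $2^{-\ell}$. List all the cubes as $Q_1,Q_2,\dots$, with nonincreasing sides $h_j$.

Fix a nonzero $\chi\ge0$ in $C_c^\infty(\frac13,\frac23)$. Let $\Phi_j$ be $h_j^\beta\chi^{\otimes m}$ rescaled to $Q_j$. For $Q_j\subset S$ it factors as $\Phi_j(t,y)=\chi_S(t)\varphi_j(y)$, with $\chi_S\ge0$ depending only on the slab.

We choose increasing powers of two $N_j$ and functions $g_j\in C_c^\infty(0,1)$ recursively. Writing $q_j(\theta)=\int_0^1e^{\theta(1-r)}g_j(r)\rmd r$, we choose first $N_j$ and then $g_j$ so that
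\begin{equation}\label{choice}
1+\sum_{i<j}|q_i'|_\infty|\Phi_i|_\infty\le N_jh_j^{\beta+m/2},\qquad
\sup_{\theta\in[0,1]}|q_j(\theta)-\cos(\pi N_j\theta)|\le\tfrac14h_j^{m/2}.
\end{equation}

Let $\Lambda:[0,1)\to[0,1]$ be smooth, equal to $0$ on $[0,t_0]$ and near the ends of each time interval, and equal to $1$ on the middle third of each. Set $W_\theta=0$ for $t\le t_0$, and on each slab $S$ set
\[
W_\theta(t,y)=\sum_{Q_j\subset S}\varphi_j(y)\int_0^{\Lambda(t)}e^{\theta(\Lambda(t)-r)}g_j(r)\,\rmd r .
\]
This function is smooth in $(t,y,\theta)$ for $t<1$. It satisfies $\partial_tW_\theta=\theta\Lambda'W_\theta+g$, where $g=\Lambda'\sum_{Q_j\subset S}\varphi_j\,g_j(\Lambda)$ does not depend on $\theta$.

Choose a damping factor $\zeta_0$ so small that $R_\theta=\zeta_0W_\theta$ satisfies $|R_\theta|_{\cC^\beta}\le1$ and $|\partial_\theta R_\theta|_\infty\le1$ for $\theta\in[0,1]$. Put $\zeta=\zeta_0+\sum_S\chi_S>0$. Since $\Lambda=1$ on the support of each $\chi_S$,
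\begin{equation}\label{series}
u_\theta\eqdef\zeta W_\theta=R_\theta+\sum_jq_j(\theta)\Phi_j .
\end{equation}
The $\Phi_j$ have disjoint supports and bounded $\cC^\beta$ norms, so $\sup_\theta|u_\theta|_{\cC^\beta}<\infty$. The series converges uniformly, so $u_\theta$ is continuous in $\theta$.

\step{Step 2: the equation.} We have $u_\theta(0,\cdot)=0$ and
\[
\partial_tu_\theta-(\zeta'/\zeta)u_\theta-\theta\Lambda'u_\theta=\zeta g .
\]
Let $a$ be a damping factor for $1$, $\zeta'/\zeta$, $\Lambda'$ and $\zeta g$. Multiplying by $a$ gives \eqref{linear}, with the smooth coefficients $b_0=-a\zeta'/\zeta$, $b_1=-a\Lambda'$ and $f=a\zeta g$. For each $y$ this is a regular linear ODE on $[0,1)$, so the solution is unique.

The function $\Sigma(u_\theta)=|a\zeta\Lambda'W_\theta|_2^2$ is continuous in $\theta$. If it vanished, $\int_0^se^{-\theta r}g_1(r)\rmd r$ would vanish for a dense set of $s\in(0,1)$. Then $g_1=0$, which contradicts \eqref{choice}. This proves assertion 1.

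\step{Step 3: the lower bound.} Let $\ell=\ell(n)$ be as in Section \ref{sec:testing} and $h=2^{-\ell}$. Take a cube $Q_j$ of side $h$, and two parameters $\theta$ and $\theta'=\theta+1/N_j$ in $[0,1]$. We compare the series \eqref{series} at these two points.

By \eqref{choice}, $R_\theta$ and the terms with $i<j$ together change by at most $h^{\beta+m/2}$ in the supremum norm. For $i>j$ the ratio $N_i/N_j$ is even, so $|q_i(\theta)-q_i(\theta')|\le h^{m/2}/2$. These terms have disjoint supports, and together they change by at most $ch^{\beta+m/2}$. Finally, $|\Phi_j|_2\asymp h^{\beta+m/2}$. Hence $|u_\theta-u_{\theta'}|_2^2\le ch^{2\beta+m}$, and $\mathrm{KL}(\PP_\theta,\PP_{\theta'})\le c$.

If $|\cos(\pi N_j\theta)|\ge1/2$, then $|q_j(\theta)-q_j(\theta')|\ge1/2$. On $Q_j$ the only other term is $R_\theta$. For large $n$ we thus have $\int_{Q_j}(u_\theta-u_{\theta'})^2\ge ch^{2\beta+m}$. Define the truncated loss
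\[
L_j(\theta)=\min\Big\{1,\ h^{-2\beta-m}\int_{Q_j}(\hat u_n-u_\theta)^2\Big\}.
\]
Consider the test that selects whichever of $u_\theta,u_{\theta'}$ is closer to $\hat u_n$ in $L^2(Q_j)$. Applying \eqref{KL} to it gives
\[
\PE_\theta L_j(\theta)+\PE_{\theta'}L_j(\theta')\ge c .
\]
Fix an interval $I\subset[0,1]$. For large $n$, uniformly over the cubes of side $h$, the set of $\theta$ with $\theta,\theta'\in I$ and $|\cos(\pi N_j\theta)|\ge1/2$ has measure at least $|I|/2$. Hence $\int_I\PE_\theta L_j(\theta)\rmd\theta\ge2c_1|I|$, where $c_1>0$ depends neither on $I$ nor on the estimator.

Let $L(\theta)\in[0,1]$ be the average of the $L_j(\theta)$ over the cubes of side $h$. Since $\PE_\theta L\le c_1+\PP_\theta(L\ge c_1)$, we get
\[
\int_I\PP_\theta(L(\theta)\ge c_1)\,\rmd\theta\ge c_1|I| .
\]
There are at least $h^{-m}/(4\ell^2)$ such cubes, so $|\hat u_n-u_\theta|_2^2\ge L(\theta)h^{2\beta}/(4\ell^2)$. For small enough $c_0$, this gives $\liminf_n\int_Ip_n\ge c_0|I|$.

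Since $p_n\le1$, the reverse Fatou lemma gives $\int_I\limsup_np_n\ge c_0|I|$ for every interval $I$. By Lebesgue's differentiation theorem, $\limsup_np_n\ge c_0$ almost everywhere.
\end{proof}

\end{document}
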